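# A Fourth-Root Barrier for Adaptive Data Analysis with Correlated Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontorovich, Sadigurschi and Stemmer gave two guarantees for answering adaptive statistical queries from $n$ correlated observations. Differential privacy loses an additive $O(\psi)$, where $\psi$ is the Gibbs dependence of the sample. Transcript compression attains error about $n^{-1/4}$ on concentrated queries.

We determine how far these guarantees can be improved. For $k$ subgaussian queries on a domain $\mathcal X$, the optimal error is
$$\Theta\left(\min\left\{\psi,\ \Big(\frac{\psi\,\log|\mathcal X|\,\log k}{n}\Big)^{1/4}\right\}\right),$$
provided that $k$ and $|\mathcal X|$ exceed a fixed power of $n$, and that $\psi$ is at least the error of private multiplicative weights on independent data. The lower bound holds against every mechanism. In particular, the exponent $1/4$ is optimal. If every statistical query is required to concentrate, including those never asked, then the optimal exponent becomes $1/3$.

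## 1 Introduction

A dataset is usually analyzed many times, with each analysis chosen in light of the earlier ones. Confidence intervals designed for a fixed hypothesis do not survive such reuse. For independent observations, a theory initiated by Dwork et al. (2015a) shows how to restore validity. We ask how much more accuracy must be given up when the observations are correlated.

We use the model of Kontorovich, Sadigurschi and Stemmer (2022), henceforth KSS. It is a game between a mechanism and an adversary over a finite domain $\mathcal X$.

1. The adversary chooses a measure $\mu$ on $\mathcal X^n$.
2. The mechanism receives $S=(x_1,\dots,x_n)\sim\mu$.
3. For $j=1,\dots,k$, the adversary, having seen the earlier answers, submits a query $q_j:\mathcal X\to[0,1]$. The mechanism returns a number $a_j$.

Let $q(S)=\frac1n\sum_i q(x_i)$ and $q(\mu)=\mathbb E_{S\sim\mu}\,q(S)$. The *error* is $\max_j|a_j-q_j(\mu)|$. Throughout,
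$$d=\ln|\mathcal X|,\qquad L=\ln k,\qquad \alpha_0=\big(\sqrt d\,L/n\big)^{1/3}.$$
On i.i.d. data, private multiplicative weights has error $\tilde O(\alpha_0)$ (Hardt and Rothblum, 2010; Bassily et al., 2016).

KSS treat correlated data under two separate hypotheses. The first bounds the *Gibbs dependence* of $\mu$ by $\psi$. Differential privacy then generalizes with an extra error of $2\psi$ (their Theorem 1.4). The second, taken from Bassily and Freund (2016), requires the submitted queries to be concentrated. Compression then answers subgaussian queries with error $n^{-1/4}\cdot\mathrm{poly}(d,L,\log n)$ (their Theorem 4.9).

This leaves three questions. Is the slower rate $n^{-1/4}$ necessary? Is the loss of $\psi$ necessary for queries that would be easy without adaptivity? Do the two hypotheses together give more than either one alone?

### 1.1 Our Contributions

We answer all three questions. The two hypotheses are formalized as follows.

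**Definition 1.1 (KSS).** Let $\mu_i$ be the law of $x_i$, and let $\mu_i(\cdot\mid x^{-i})$ be its law given the other coordinates. The *Gibbs dependence* of $\mu$ is
$$\psi(\mu)=\max_{x\in\operatorname{supp}\mu}\ \frac1n\sum_{i=1}^n\big\|\mu_i-\mu_i(\cdot\mid x^{-i})\big\|_{\rm TV}.$$

**Definition 1.2.** A query $q$ is *subgaussian under $\mu$* if
$$\mathbb E_{S\sim\mu}\,e^{\lambda(q(S)-q(\mu))}\le e^{\lambda^2/(2n)}\qquad\text{for all }\lambda\in\mathbb R.$$
An adversary is *$\psi$-admissible* if it always chooses $\mu$ with $\psi(\mu)\le\psi$ and submits only queries that are subgaussian under $\mu$.

Under a product measure every query satisfies this inequality, even with $8n$ in place of $2n$. Our lower bounds also hold with that constant, after halving the queries.

#### 1.1.1 A Lower Bound for Every Mechanism

Set
$$\Phi=\min\big\{\psi,\ (\psi dL/n)^{1/4}\big\}.$$

**Theorem 1.3.** There are absolute constants $c,K>0$ such that the following holds for $n\ge2$, $k,|\mathcal X|\ge n^K$ and $\psi\in(0,1]$. For every mechanism, some $\psi$-admissible adversary forces error at least $c\,\Phi$ with probability at least $1/4$. Its queries are Boolean, and its measure is a mixture of i.i.d. measures.

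The mechanism may know all the parameters, read the full truth table of each query, and use unlimited time. It need not be accurate on its sample.

#### 1.1.2 A Matching Upper Bound

**Theorem 1.4.** For $k\ge n\ge2$, $|\mathcal X|\ge3$ and $\psi\in[0,1]$, there is a mechanism with expected error $O(\alpha_0+\Phi)$ against every $\psi$-admissible adversary.

Since $\psi\ge\alpha_0$ implies $\Phi\ge\alpha_0$, the two theorems give the following.

**Corollary 1.5.** If $k,|\mathcal X|\ge n^K$ and $\alpha_0\le\psi\le1$, then the minimax expected error against $\psi$-admissible adversaries is $\Theta(\Phi)$.

The three questions are thus answered as follows.

- For constant $\psi$, the optimal error is $\Theta((dL/n)^{1/4})$. Correlation worsens the exponent of $n$, even on a domain of polynomial size.
- For $\psi\le(dL/n)^{1/3}$, an error of order $\psi$ is unavoidable, although each query fluctuates by only $O(n^{-1/2})$ on fresh data.
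- Between these regimes, the hypotheses reinforce each other. For example, take $\psi=n^{-1/5}$, with $k$ and $|\mathcal X|$ polynomial in $n$. Up to logarithms, the two bounds of KSS are $n^{-1/5}$ and $n^{-1/4}$, while the optimum is $n^{-3/10}$.

We do not determine the optimum for $\psi\ll\alpha_0$, a range that contains the i.i.d. problem.

#### 1.1.3 When Every Query Concentrates

A stronger hypothesis makes concentration a property of the measure alone. It changes the exponent.

**Theorem 1.6.** Let $n\ge2$ and $k,|\mathcal X|\ge n^K$. Restrict the adversary to measures under which every query $q:\mathcal X\to[0,1]$ is subgaussian.

1. Some mechanism has expected error $O((dL/n)^{1/3})$, whatever the Gibbs dependence.
2. For every $\psi\in(0,1]$ and every mechanism, some such adversary with $\psi(\mu)\le\psi$ forces error $\Omega(\min\{\psi,(L/n)^{1/3}\})$ with probability at least $1/4$.

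At $\psi=1$, a gap of $d^{1/3}$ remains between these bounds.

### 1.2 Comparison to KSS and to Rapoport, Cohen and Stemmer (2025)

1. KSS construct a measure on which one differentially private algorithm overfits by $\Omega(\psi)$. Under that measure, even the fixed query $\mathbf 1_{[0,1/2]}$ deviates by about $\psi/2$. Their example therefore does not separate the cost of adaptivity from the cost of poor concentration. Theorem 1.3 does, and it applies to all mechanisms.

2. Rapoport, Cohen and Stemmer prove the closest earlier lower bound for concentrated queries. They limit the number of queries that can be answered by adding independent noise to empirical means. Their attack identifies the sample through weak correlations, and then asks a query that is concentrated because this particular sample was unlikely. We borrow that outline. Their theorem does not cover stateful mechanisms such as multiplicative weights, which answer far more queries on a bounded domain. To handle these, we hide both the location and the content of the leak from the mechanism, using only $O(d)$ bits per observation.

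### 1.3 Other related works

For i.i.d. data, lower bounds originate with Hardt and Ullman (2014) and Steinke and Ullman (2015). Lyu and Talwar (2024) show that $\alpha_0$ is essentially optimal for mechanisms that are accurate, with high probability, on both the sample and the population. For unrestricted mechanisms, their lower bound is about $(\sqrt d\,L/n)^{1/2}$. See Gribelyuk et al. (2026) for more recent work on the i.i.d. problem. When $k$ and $|\mathcal X|$ are polynomial in $n$, we know of no earlier lower bound in our setting that exceeds $\tilde O(n^{-1/2})$ and holds for all mechanisms.

Our attack uses reconstruction (Dinur and Nissim, 2003) and correlation scores in the style of Tardos (2003). Combining the two to gain a factor of $\log k$ is an idea of Bun, Ullman and Vadhan (2014). Elder (2016) observed that slightly correlated queries can leak information past noise and rounding. Our hiding step is a soft-covering argument of the kind used in channel synthesis (Cuff, 2013). The adversary of Theorem 1.3 is not computationally efficient.

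The upper bound uses the monitor argument of Bassily et al. (2016), KL stability (see also Feldman and Steinke, 2018), and the mutual-information bound of Russo and Zou (2016). The additional ingredient is Lemma 3.3, which bounds the information released by how far the posterior mean moves.

## 2 Preliminaries

We write $P_S$ for the empirical distribution of $S$, and $f(P)$ for the mean of $f$ under $P$. Divergence and mutual information are in nats. The notation $\mathrm{poly}(n)$ means at most $n^{O(1)}$, with an absolute exponent. Trigonometric functions act on vectors coordinatewise.

### 2.1 Preliminaries on adaptive data analysis

Once the mechanism is given, the adversary's coins can be fixed by averaging. This includes the coins that choose $\mu$. Upper bounds may therefore assume a deterministic adversary, and lower bounds may use a randomized one. An adversary that needs fewer than $k$ queries fills the remaining rounds with constant queries.

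To *ask* a function $f:\mathcal X\to[-1,1]$ means to submit $(1+f)/2$ and read the answer $a$ as $2a-1$.

A single Boolean query on i.i.d. data forces error $\Omega(n^{-1/2})$ with probability at least $1/4$, by the standard comparison of two coins. We call this the *trivial bound*.

**Lemma 2.1.** Suppose that $\mu$ is a mixture of measures $P_\theta^n$, and that the $P_\theta$ are pairwise within total variation distance $\psi$. Then $\psi(\mu)\le\psi$.

*Proof.* Both $\mu_i$ and $\mu_i(\cdot\mid x^{-i})$ are convex combinations of the $P_\theta$. ∎

### 2.2 Preliminaries from probability

We use Hoeffding's lemma, Pinsker's inequality and Ville's inequality. The last says that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

If $q$ is subgaussian under $\mu$, then the Donsker–Varadhan formula gives, for every measure $\nu$ on $\mathcal X^n$,
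$$|q(\nu)-q(\mu)|\le\sqrt{2\,\mathrm{KL}(\nu\|\mu)/n}.\tag{1}$$

The next three lemmas are standard. Appendix A contains their proofs.

**Lemma 2.2 (Martingales).** If $d\ge1$ and $P_0,\dots,P_N$ is a martingale of distributions on $\mathcal X$, then
$$\sum_t\mathbb E\|P_t-P_{t-1}\|_{\rm TV}^2\le e^2d\;\mathbb E\|P_N-P_0\|_{\rm TV}^2.$$

**Lemma 2.3 (Planting).** Let $\nu_0,\nu_1$ have full support on a finite set, and let $R=\nu_1/\nu_0$. The following two laws of a list and an index are within total variation distance $\frac12\sqrt{\mathbb E_{\nu_0}[R^2]/N}$.

- Draw $N$ independent items from $\nu_0$. Then select an index with probability proportional to the value of $R$ on its item.
- Select a uniform index in $[N]$. Draw its item from $\nu_1$ and the other items from $\nu_0$, all independently.

**Lemma 2.4 (Reconstruction).** Let $\ell,m$ be powers of two and $B=\ell m$. There is a set $H\subseteq\{\pm1\}^B$ with $|H|\le2^\ell(2m)^4$, and a map from real vectors $(a_h)_{h\in H}$ to vectors $\hat z\in[-1,1]^B$, with the following property. If $z\in[-1,1]^B$ satisfies $|a_h-\langle h,z\rangle/B|\le\eta$ for all $h\in H$, then
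$$\|\hat z-z\|_1/B\le4\eta\sqrt m.$$

## 3 Adaptive Generalization via Multiplicative Weights

The mechanism is multiplicative weights with a randomized test for deciding when to update.

> **Algorithm 1.** *Input:* a sample $S$ and a parameter $\alpha\in(0,1)$.
>
> Set $T=\lceil2d/\alpha^2\rceil$ and $\Lambda=\alpha^{-1}\ln(3(k+T)/\alpha)$. Let $Q$ be uniform on $\mathcal X$. On each query $q$:
>
> 1. If $T$ updates have been made in total, answer $q(Q)$.
> 2. Otherwise, draw $y\in\{-1,0,1\}$ with probability proportional to $\exp\big(\Lambda[\,y(q(S)-q(Q))-2\alpha|y|\,]\big)$.
> 3. If $y=0$, answer $q(Q)$. If not, update $Q(x)\propto Q(x)e^{\alpha yq(x)}$ and return to step 1.

Fix a deterministic adversary with $\psi(\mu)\le\psi$. Let $Y=(Y_1,\dots,Y_{k+T})$ be the sequence of draws, padded with zeros. It determines all queries and answers, and $\sum_tY_t^2\le T$. Define
$$P_t=\mathbb E[P_S\mid Y_1,\dots,Y_t],\qquad V=\big(\mathbb E\|P_{k+T}-P_0\|_{\rm TV}^2\big)^{1/2},\qquad \varepsilon=\Lambda\sqrt T/n,$$
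and let $\mathrm{gen}=\mathbb E\max_j|q_j(S)-q_j(\mu)|$.

**Lemma 3.1 (Empirical accuracy).** $\mathbb E\max_j|a_j-q_j(S)|\le4\alpha$.

*Proof.* Let $u=q(S)-q(Q)$ at the time of a draw. Call the draw bad if $y\ne0$ and $yu<\alpha$, or if $y=0$ and $|u|>3\alpha$. Each bad outcome has at most $e^{-\Lambda\alpha}$ times the weight of another outcome. So the probability of any bad draw is at most $3(k+T)e^{-\Lambda\alpha}=\alpha$.

Suppose that no draw is bad. The potential $\mathrm{KL}(P_S\|Q)$ starts at most $d$. By Hoeffding's lemma, each update lowers it by at least $\alpha yu-\alpha^2/8\ge7\alpha^2/8$. Hence fewer than $T$ updates occur, and every answer is within $3\alpha$ of $q(S)$. In the remaining case the error is at most $1$. ∎

**Lemma 3.2 (Gibbs bound).** If $\varepsilon\le1$, then $V\le\psi+\varepsilon$ and $\mathrm{gen}\le\psi+\varepsilon+\alpha$.

*Proof.* First consider any finite-valued output $Z$ whose laws on two samples differing in one coordinate have KL divergence at most $2\varepsilon^2$. By convexity, $I(x_i;Z\mid x^{-i})\le2\varepsilon^2$. Put
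$$u_i=\|\mu_i(\cdot\mid x^{-i},Z)-\mu_i(\cdot\mid x^{-i})\|_{\rm TV}.$$
Pinsker's inequality gives $\mathbb Eu_i^2\le\varepsilon^2$. Since $\mathbb E[P_S\mid Z]=\mathbb E[\frac1n\sum_i\mu_i(\cdot\mid x^{-i},Z)\mid Z]$, the triangle inequality gives
$$\|\mathbb E[P_S\mid Z]-P_0\|_{\rm TV}\le\psi+\mathbb E\Big[\frac1n\sum_iu_i\,\Big|\,Z\Big].$$
Consequently,
$$\big(\mathbb E\|\mathbb E[P_S\mid Z]-P_0\|_{\rm TV}^2\big)^{1/2}\le\psi+\varepsilon.\tag{2}$$

We next check that $Y$ is such an output. Given the earlier draws, the laws of a draw on two neighboring samples satisfy $p'(y)\propto p(y)e^{\eta y}$, where $|\eta|\le\Lambda/n\le1$. Thus
$$\mathrm{KL}(p\|p')=\ln\mathbb E_pe^{\eta y}-\eta\,\mathbb E_py\le\mathbb E_p[e^{\eta y}-1-\eta y]\le\eta^2\,\mathbb E_py^2.$$
By the chain rule, the divergence for all of $Y$ is at most $T\Lambda^2/n^2=\varepsilon^2$. Inequality (2) now bounds $V$.

Finally, append to $Y$ a pair $(j,s)\in[k]\times\{\pm1\}$, drawn with probability proportional to $\exp(\Lambda s(q_j(S)-q_j(\mu)))$. By Hoeffding's lemma, this adds at most $\Lambda^2/(2n^2)\le\varepsilon^2$ to the divergence. Applying (2) to $Z=(Y,j,s)$ gives
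$$\mathbb E[s(q_j(S)-q_j(\mu))]\le\psi+\varepsilon.$$
In expectation, this selection rule comes within $\ln(2k)/\Lambda\le\alpha$ of the maximum. ∎

**Lemma 3.3 (Information bound).** $I(S;Y)\le e\Lambda\sqrt{Td}\;V$.

*Proof.* Padding carries no information, so consider an actual draw $Y_t$ and condition on the earlier draws. Given $S$, its law has the form $p_S(y)\propto v(y)e^{\Lambda yq(S)}$, where $v$ and $q$ do not depend on $S$. Let $\bar y(S)$ be its mean. Then
$$\mathrm{KL}(p_S\|p_{S'})+\mathrm{KL}(p_{S'}\|p_S)=\Lambda\,(q(S)-q(S'))\,(\bar y(S)-\bar y(S')).$$
Take $S'$ to be a conditionally independent copy of $S$. By convexity, the information in this draw is at most
$$\mathbb E\,\mathrm{KL}(p_S\|p_{S'})=\Lambda\operatorname{Cov}(q(S),Y_t)=\Lambda\,\mathbb E\big[Y_t\,(q(P_t)-q(P_{t-1}))\big].$$
Remove the conditioning, sum over $t$, and apply Cauchy–Schwarz:
$$I(S;Y)\le\Lambda\Big(\mathbb E\sum_tY_t^2\Big)^{1/2}\Big(\sum_t\mathbb E\|P_t-P_{t-1}\|_{\rm TV}^2\Big)^{1/2}.$$
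The first sum is at most $T$, and Lemma 2.2 bounds the second by $e^2dV^2$. ∎

*Proof of Theorem 1.4.* Take $\alpha=\alpha_0+\Phi$. We may assume that $\alpha$ is below a small absolute constant, since otherwise the claim is trivial. Then $T$ and $1/\alpha$ are $\mathrm{poly}(n)$. It follows that $\Lambda=O(L/\alpha)$ and $\varepsilon=O(\alpha_0^3/\alpha^2)=O(\alpha)$, and in particular $\varepsilon\le1$. By Lemma 3.1, it suffices to show that $\mathrm{gen}=O(\alpha)$. If $\psi\le\alpha$, this is Lemma 3.2.

Suppose that $\psi>\alpha$. Then $(\psi dL/n)^{1/4}=\Phi\le\alpha$ and $V=O(\psi)$, so Lemma 3.3 gives
$$I(S;Y)=O(\psi dL/\alpha^2)=O(\alpha^2n).$$
Apply (1) to the law of $S$ given $Y$ and the index and sign of the largest deviation. The index and sign add at most $\ln(2k)$ to the information. By Jensen's inequality,
$$\mathrm{gen}\le\sqrt{2\,(I(S;Y)+\ln(2k))/n}.\tag{3}$$
Since $L/n\le\alpha^3$, this is $O(\alpha)$. ∎

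## 4 A Tight Negative Result for Gibbs Dependence and Concentrated Queries

We now prove Theorem 1.3. In the hard measure, a hidden part of the population, of mass at most $\psi$, depends on a secret $\theta=(\theta_1,\dots,\theta_J)$.

Each query contains a guess for some $\theta_{j-1}$. A correct guess shifts the query's value by a small amount that encodes $\theta_j$. The longer $\theta_{j-1}$ is, the less likely a fixed guess is to be correct, and so the larger the shift that Definition 1.2 permits. The adversary can thus learn longer and longer secrets, until the last one unlocks a shift of order $\Phi$. Uniformly random phases conceal the intermediate shifts from the mechanism.

### 4.1 Parameters

We choose three absolute constants, in this order: a large $K_1$, a small $c_0\le2^{-12}$, and a large $K$.

Let $\ell$ be the largest power of two not exceeding $\min\{n,\frac12\log_2k\}$, so that $\ell=\Omega(\ln n)$. Set
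$$\sigma=\frac1{5\sqrt n},\qquad \Delta=c_0\min\big\{\psi,\ (\psi d\ell/n)^{1/4}\big\}.$$
Either $\ell=\Omega(L)$ or $\ell>n/2$, and in both cases $\Delta=\Omega(\Phi)$. If $\Delta<2^{12}\sigma$, the trivial bound proves the theorem. Assume from now on that $\Delta\ge2^{12}\sigma$.

Let $G$ be the power of two with $2^{10}/\psi\le G<2^{11}/\psi$, and put
$$B=\max\{G,\ell\},\qquad w=B/G,\qquad m=B/\ell,\qquad b=\Delta\sqrt m,\qquad D=\big\lceil K_1(n\Delta^2/w+\ln n)\big\rceil.$$
The domain will consist of $B$ *blocks*, arranged in $G$ *groups* of $w$ blocks each. The attack will use $D$ *batches* of queries.

We have $w\le\ell$, $m\le G$ and $b\le G\Delta\le\frac12$, and both $B$ and $D$ are $\mathrm{poly}(n)$. Since $m/w=G/\ell$, a small enough $c_0$ gives
$$Db^2\le2K_1\big(n\Delta^4G/\ell+\Delta^2G\ln n\big)\le2^{13}K_1c_0^2\,d\le d/24.\tag{4}$$

The attack has $J$ *stages*, where $J$ is the least positive integer with $2^{1-J}b/G\le\sigma/2$. Thus $J=O(\ln n)$. For $j\in[J]$, define
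$$s_j=\min\{1,2^{j-J}w\},\qquad \rho_j=\max\{1,2^{j-J}w\},\qquad \tau_j=\frac{b\,s_j\rho_j}{B}=\frac{2^{j-J}b}{G}.$$
Stage $j$ will shift the phases of $\rho_j$ blocks by $\pm s_j$. Also set $\tau_{J+1}=\Delta$, which is at least $\tau_J$.

Finally, let $M_0=1$ and $M_j=\lceil\exp(\tau_{j+1}^2/\sigma^2)\rceil$ for $j\in[J]$. A *secret* is an element $\theta\in\prod_{j=1}^J[M_j]$, with the convention $\theta_0=1$.

### 4.2 The Measure

The adversary draws the following objects.

- A uniform group $W\subseteq[B]$, a uniform sign $\xi$, and uniform phase vectors $\varphi_1,\dots,\varphi_D\in(\mathbb R/2\pi\mathbb Z)^B$, all independent.
- A *codeword* $\chi_{t,j,v}\in\{-1,0,1\}^B$ for every $t\in[D]$, $j\in[J]$ and $v\in[M_j]$, each using fresh randomness. To draw it, split $W$ in a fixed way into $\rho_j$ equal cells. In each cell independently, choose one uniform block and give it a uniform sign. All other coordinates are zero.

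**Columns.** A *column* is a triple $\gamma=(t,j,u)$, where $(t,j)\in([D]\times[J])\cup\{(D+1,J+1)\}$ and $u\in[M_{j-1}]$. Here $u$ is the guess for $\theta_{j-1}$.

Each column has a base bias $p_\gamma$ and, for each secret, a bias $p^\theta_\gamma$. Both lie in $[-\frac12,\frac12]^B$. If $u\ne\theta_{j-1}$, we set $p_\gamma^\theta=p_\gamma$. The remaining values are as follows.

| | $p_\gamma$ | $p^\theta_\gamma$ when $u=\theta_{j-1}$ |
|---|---|---|
| $t\le D$ | $b\cos\varphi_t$ | $b\cos(\varphi_t+s_j\chi_{t,j,\theta_j})$ |
| $t=D+1$ | $\xi G\Delta\cdot\mathbf 1_W$ | $0$ |

In all cases,
$$\|p^\theta_\gamma-p_\gamma\|_1/B\le\tau_j\,\mathbf 1[u=\theta_{j-1}].\tag{5}$$

**The table.** Let $\mathcal X_0=[B]\times[N_0]\times[N_1]\times[N_2]$, with sizes supplied by Lemma 4.2 below. We identify $\mathcal X_0$ with a subset of $\mathcal X$. Fixing the first one, two or three coordinates gives a block, a *seat* or a *line*, respectively.

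In each line independently, mark one uniform point. Then draw independent signs $F_\gamma(x)$ for all columns $\gamma$ and all $x\in\mathcal X_0$. The mean of $F_\gamma(x)$ is $p_\gamma(i)$ if $x$ is a marked point of block $i$, and is $0$ if $x$ is unmarked.

**The populations.** For each secret $\theta$, select one marked point from each seat, independently across seats. In block $i$, a marked point $x$ is selected with probability proportional to
$$R_\theta(x)=\prod_\gamma\frac{1+p_\gamma^\theta(i)F_\gamma(x)}{1+p_\gamma(i)F_\gamma(x)}.$$
Outside $W$ these weights equal $1$, and there we use the same selection for all secrets. Let $P_\theta$ be uniform on the $BN_0$ selected points.

Call $\theta$ *good* if, for every column $\gamma$ and block $i$, the average of $F_\gamma$ over the selected points of block $i$ is within $\sigma$ of $p^\theta_\gamma(i)$. If at least half of the secrets are good, the adversary takes $\mu$ to be the uniform mixture of $P_\theta^n$ over the good secrets. Otherwise it *gives up*, choosing an i.i.d. measure and constant queries.

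For $h\in\{\pm1\}^B$, define $f_{\gamma,h}(x)=h_iF_\gamma(x)$ on block $i$, and $f_{\gamma,h}=1$ outside $\mathcal X_0$.

**Lemma 4.1.** Suppose that the adversary does not give up. Then $\psi(\mu)\le\psi$. Moreover, every query $(1+f_{\gamma,h})/2$ is subgaussian under $\mu$, and
$$|f_{\gamma,h}(\mu)-\langle h,p_\gamma\rangle/B|\le2\sigma.$$

*Proof.* The $P_\theta$ agree outside $W$, which has mass $1/G\le\psi$. So Lemma 2.1 applies.

Let $\gamma=(t,j,u)$, let $\theta$ be a uniform good secret, and let $E$ be the event $\theta_{j-1}=u$. Then
$$\Pr[E]\le2\exp(-\tau_j^2/\sigma^2).$$
For $j\ge2$ this follows from $\Pr[E]\le2/M_{j-1}$. For $j=1$ it follows from $\tau_1\le\sigma/2$.

Put $Z=f_{\gamma,h}(P_\theta)-\langle h,p_\gamma\rangle/B$. By goodness and (5), $|Z|\le\sigma+\tau_j\mathbf 1_E$. Hence
$$|\mathbb EZ|\le\sigma+2\tau_je^{-\tau_j^2/\sigma^2}\le2\sigma.$$
Also,
$$\mathbb E\,e^{Z^2/(2\sigma^2)}\le e\cdot\mathbb E\,e^{\tau_j^2\mathbf 1_E/\sigma^2}\le3e<9,$$
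so $\mathbb EZ^{2r}\le9\,r!\,(2\sigma^2)^r$. By symmetrization and the inequality $(2r)!\ge2^r(r!)^2$,
$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\mathbb E\cosh(2\lambda Z)\le1+\sum_{r\ge1}\frac{9\,(4\lambda^2\sigma^2)^r}{r!}\le e^{36\lambda^2\sigma^2}.$$
Given $\theta$, the sample is i.i.d. For $q=(1+f_{\gamma,h})/2$, Hoeffding's lemma therefore gives
$$\mathbb E\,e^{\lambda(q(S)-q(\mu))}\le e^{\lambda^2/(8n)}\,e^{9\lambda^2\sigma^2}\le e^{\lambda^2/(2n)}.\qquad∎$$

### 4.3 The Attack

Let $H$ be the set from Lemma 2.4. Put $\lambda_j=\sin(s_j)/8$ and $\delta_j=2^{-j}/100$.

> **Algorithm 2.** Start in state $(j,u)=(1,1)$, with scores $\Gamma_v=0$ for $v\in[M_1]$.
>
> For $t=1,\dots,D$:
>
> 1. Ask $f_{(t,j,u),h}$ for all $h\in H$, in a fixed order. Divide the answers by $b$ and apply Lemma 2.4 to obtain $\hat z_t\in[-1,1]^B$.
> 2. If decoding has finished, go to the next batch. Otherwise, set $\zeta_t(i)=-\hat z_t(i)\sin\varphi_t(i)$, and add $\lambda_j\langle\chi_{t,j,v},\zeta_t\rangle-\lambda_j^2\rho_j/2$ to each score $\Gamma_v$.
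> 3. If $\Gamma_v\ge\ln(M_j/\delta_j)$ for some $v$, accept the least such $v$ as $\hat\theta_j$. Then, if $j<J$, move to state $(j+1,\hat\theta_j)$ with zero scores on $[M_{j+1}]$. If $j=J$, declare decoding finished.
>
> If decoding never finished, set $\hat\theta_J=1$. Finally, ask $f_{(D+1,J+1,\hat\theta_J),\mathbf 1}$.

The number of queries is $D|H|+1\le\mathrm{poly}(n)\sqrt k\le k$. By Lemma 4.1, the adversary is $\psi$-admissible.

We analyze the attack in an *ideal experiment*. Draw $W,\xi,\varphi,\chi$ as above, and draw $\theta$ uniformly from all secrets. Independently select a uniform point from each seat. Let $P$ be uniform on these points, and give the mechanism $S\sim P^n$.

Now run Algorithm 2, generating $F_\gamma$ when column $\gamma$ is first needed. Its entries are independent signs, with mean $p_\gamma^\theta(i)$ at the selected points of block $i$ and mean zero elsewhere in $\mathcal X_0$.

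Let $\mathcal E$ be the event that the answer to every function $f_{\gamma,h}$ asked is within $2^{-10}\Delta$ of $\langle h,p_\gamma\rangle/B$. This event is determined by $\varphi$, $\xi$ and the answers.

**Lemma 4.2.** The sizes $N_0,N_1,N_2$ can be chosen so that $|\mathcal X_0|\le|\mathcal X|$, and so that the real game and the ideal experiment admit the following coupling. With probability at least $0.97$, the adversary does not give up, and $\varphi$, $\xi$ and all the answers agree.

**Lemma 4.3.** In the ideal experiment, $\Pr[\mathcal E]\le0.57$.

We first deduce the theorem and then prove the two lemmas.

*Proof of Theorem 1.3.* Suppose that the adversary does not give up and that the error is at most $2^{-12}\Delta$. Then the answer to each $f_{\gamma,h}$ is within $2^{-11}\Delta$ of $f_{\gamma,h}(\mu)$. Since $2\sigma\le2^{-11}\Delta$, Lemma 4.1 shows that $\mathcal E$ holds. By Lemmas 4.2 and 4.3, the error therefore exceeds $2^{-12}\Delta=\Omega(\Phi)$ with probability at least $0.4$. ∎

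*Proof of Lemma 4.2.* Let $\Xi=2\exp(3Db^2)$. Take $N_0$ to be a sufficiently large absolute constant times $n^2$, and set
$$N_1=\lceil\Xi\,(100BN_0)^2\rceil,\qquad N_2=\lceil\Xi\,(100BN_0N_1)^2\rceil.$$
By (4),
$$|\mathcal X_0|\le\mathrm{poly}(n)\,\Xi^4\le\mathrm{poly}(n)\,|\mathcal X|^{1/2}\le|\mathcal X|.$$

We use two intermediate experiments.

- *Experiment I* is the real game, except that $\theta$ is uniform over all secrets and the adversary never gives up.
- *Experiment II* also draws $\theta$ uniformly. In each seat it selects a uniform marked point, and draws the entries at that point with biases $p^\theta_\gamma$. All other entries are drawn as in the real game. The sample is i.i.d. uniform on the selected points.

*From I to II.* Condition on $W,\xi,\varphi,\chi,\theta$ and the marks. Within a seat, the two experiments are the two laws in Lemma 2.3. The items are the rows $(F_\gamma(x))_\gamma$ of the $N_1$ marked points, and the likelihood ratio is $R_\theta$. In block $i$, its second moment is
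$$\prod_\gamma\Big(1+\frac{(p_\gamma^\theta(i)-p_\gamma(i))^2}{1-p_\gamma(i)^2}\Big)\le\frac43\prod_{t\le D,\ j\le J}\Big(1+\frac43\,b^2s_j^2\,\chi_{t,j,\theta_j}(i)^2\Big).$$
The leading factor accounts for $t=D+1$.

Given $W$, the codewords are independent and satisfy $s_j^2\,\mathbb E\chi_{t,j,\theta_j}(i)^2\le s_j^2\rho_j/w\le2^{j-J}$. The expectation of the right side is therefore at most $\frac43\exp(\frac83Db^2)\le\Xi$. By Jensen's inequality and a sum over seats, Experiments I and II are within distance
$$\tfrac12BN_0\sqrt{\Xi/N_1}\le0.005.$$
This bound covers the whole table and the selection for the drawn secret.

*From the real game to I.* There are $e^{O(n)}$ pairs consisting of a column and a block. In Experiment II, Hoeffding's inequality shows that $\theta$ is not good with probability at most
$$e^{O(n)}\exp(-N_0\sigma^2/2)\le0.005.$$
In Experiment I, this probability is therefore at most $0.01$. Equivalently, the fraction $\beta$ of secrets that are not good satisfies $\mathbb E\beta\le0.01$.

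When $\beta\le\frac12$, a uniform secret and a uniform good secret can be coupled to differ with probability $\beta$. So the real game and Experiment I can be coupled to agree, without the adversary giving up, except with probability at most $2\,\mathbb E\beta\le0.02$.

*From II to the ideal experiment.* In Experiment II, the table entries are independent given the biases, the marks and the selection. Each batch uses one new column, as does the final query. We may thus generate each column when it is first needed. On lines containing a selected point, its entries already have the ideal law.

On any other line, the law of the entries in column $(t,j,u)$ does not depend on $(j,u)$, because the base bias does not. We may therefore draw in advance a vector of $D+1$ signs for each point of the line, and use its $t$-th coordinate at time $t$.

The line is then a list of $N_2$ vectors. All of them are uniform, except for one biased vector at the marked position. That position is uniform and plays no other role in the interaction. The likelihood ratio of the biased vector has second moment at most $\frac54(1+b^2)^D\le\Xi$. By Lemma 2.3, making all these lists uniform costs at most
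$$\tfrac12BN_0N_1\sqrt{\Xi/N_2}\le0.005.$$
The result is the ideal experiment, and the three costs sum to $0.03$. ∎

*Proof of Lemma 4.3.* Let $(j,u)$ be the state in batch $t$. Define $\omega_t=\varphi_t+s_j\chi_{t,j,\theta_j}$ if $u=\theta_{j-1}$, and $\omega_t=\varphi_t$ otherwise. In both cases, the column used in batch $t$ has bias $b\cos\omega_t$ at the selected points.

The state is determined before $\varphi_t$ is used. So $\omega_t$ is uniform given the earlier phases and all randomness other than the phases. It follows that $\omega_1,\dots,\omega_D$ are i.i.d. uniform and independent of that other randomness.

The first $D$ batches of queries are generated from $P$, the vectors $\omega_t$ and fresh coins alone. Therefore
$$(\omega_t,\hat z_t)_{t\le D}\ \text{ is independent of }\ (W,\theta,\xi,\chi).\tag{6}$$
Define
$$A_t=\frac1w\sum_{i\in W}\hat z_t(i)\cos\omega_t(i).$$

*Step 1: accurate answers make $\sum_tA_t$ large.* On $\mathcal E$, Lemma 2.4 applies with $\eta=2^{-10}\Delta/b=2^{-10}/\sqrt m$. It gives $\|\hat z_t-\cos\varphi_t\|_1\le2^{-8}B$. Also, $\|\cos\omega_t-\cos\varphi_t\|_1\le w\le2^{-10}B$. So $\mathcal E$ implies
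$$\|\hat z_t-\cos\omega_t\|_1\le5B/1024\qquad\text{for all }t\le D.\tag{7}$$

By (6), $W$ is still a uniform group given all the $\omega_t$ and $\hat z_t$. Consider the event that (7) holds while the average of $|\hat z_t(i)-\cos\omega_t(i)|$ over $[D]\times W$ exceeds $1/8$. By Markov's inequality, it has probability at most $40/1024<0.04$.

By Chebyshev's inequality, the average of $\cos^2\omega_t(i)$ over $[D]\times W$ is below $3/8$ with probability at most $8/D$. This is at most $0.01$ for large $K_1$. Since $\hat z\cos\omega\ge\cos^2\omega-|\hat z-\cos\omega|$, we obtain
$$\Pr\Big[\mathcal E\ \text{ and }\ \sum_tA_t<D/4\Big]\le0.05.\tag{8}$$

*Step 2: analysis of one stage.* Condition on $W$, $\theta$ and all the $\omega_t$ and $\hat z_t$. By (6), the codewords keep their original law given $W$. We reveal them batch by batch.

Suppose that stage $j$ starts with the correct guess $u=\theta_{j-1}$. During this stage, $\varphi_t=\omega_t-s_j\chi$, where $\chi=\chi_{t,j,\theta_j}$. Hence $\zeta_t$ is a function of $\chi$ alone.

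Let $v\ne\theta_j$. Given $\zeta_t$ and the past, $\langle\chi_{t,j,v},\zeta_t\rangle$ is a sum of $\rho_j$ independent symmetric terms in $[-1,1]$. So $e^{\Gamma_v}$ is a supermartingale. By Ville's inequality and a union bound, a wrong value is accepted in this stage with probability at most $\delta_j$.

For the true codeword, each $i$ in the support of $\chi$ contributes
$$\chi(i)\zeta_t(i)=\hat z_t(i)\cos\omega_t(i)\,\sin s_j-\chi(i)\,\hat z_t(i)\sin\omega_t(i)\,\cos s_j.$$
So $\langle\chi,\zeta_t\rangle$ is a sum of $\rho_j$ independent terms in $[-1,1]$, one per cell. Its mean is $\rho_jA_t\sin s_j=8\lambda_j\rho_jA_t$. By Hoeffding's lemma,
$$\exp\Big(8\lambda_j^2\rho_j\sum_t\big(A_t-\tfrac18\big)-\Gamma_{\theta_j}\Big)$$
is a supermartingale, where the sum runs over the batches of the stage so far. Except with probability $\delta_j$, it stays below $1/\delta_j$.

Until the last batch of the stage, we have $\Gamma_{\theta_j}<\ln(M_j/\delta_j)$. The last batch adds at most $1$ to the sum. Thus, whether the stage ends by acceptance or by reaching batch $D$,
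$$\sum_{t\text{ in stage }j}\big(A_t-\tfrac18\big)\le U_j+1,\qquad\text{where }\ U_j=\frac{\ln(M_j/\delta_j^2)}{8\lambda_j^2\rho_j}.\tag{9}$$

Stage 1 starts with the correct guess. By induction on the stages, with probability at least $1-2\sum_j\delta_j\ge0.98$, every accepted value is correct and (9) holds for every stage entered.

*Step 3: the batches suffice.* We claim that $\tau_{j+1}^2/\sigma^2\ge4^{j-3}$ for all $j\in[J]$. If $J\ge2$, the minimality of $J$ gives $\tau_1>\sigma/4$, and $\tau_{j+1}\ge\tau_j=2^{j-1}\tau_1$. If $J=1$, the claim follows from $\Delta\ge\sigma$.

Hence $\ln(M_j/\delta_j^2)=O(n\tau_{j+1}^2)$. Since $\lambda_j\ge s_j/16$,
$$U_j=O\Big(\frac{n\tau_{j+1}^2}{s_j^2\rho_j}\Big).$$
For $j=J$, this is $O(n\Delta^2/w)$. For $j<J$, we have $\tau_{j+1}=2bs_j\rho_j/B$ and $b^2=\Delta^2B/\ell$, so $U_j=O(n\Delta^2\rho_j/(B\ell))$. Moreover, $\sum_j\rho_j\le J+2w=O(\ell)$. Altogether,
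$$\sum_j(U_j+1)=O(n\Delta^2/w+\ln n).$$
The implied constant does not depend on $K_1$, $c_0$ or $K$. We choose $K_1$ so that this sum is less than $D/8$.

If decoding never finishes, then every batch belongs to some stage. On the event of Step 2, summing (9) then gives $\sum_tA_t<D/4$. Together with (8), this yields
$$\Pr[\mathcal E\text{ and }\hat\theta_J\ne\theta_J]\le0.07.$$

*Step 4: the final query.* The sign $\xi$ is not used in the first $D$ batches. If $\hat\theta_J=\theta_J$, then the final column has $p_\gamma^\theta=0$, so it consists of unbiased signs whatever $\xi$ is. On this event, the final answer is independent of $\xi$.

However, $\mathcal E$ requires that answer to be within $2^{-10}\Delta$ of $\langle\mathbf 1,p_\gamma\rangle/B=\xi\Delta$. Hence $\Pr[\mathcal E\text{ and }\hat\theta_J=\theta_J]\le\frac12$, and the lemma follows. ∎

## 5 Adaptive Generalization When Every Query Concentrates

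For the upper bound, concentration of all queries replaces Gibbs dependence in controlling $V$.

*Proof of Theorem 1.6, part 1.* Run Algorithm 1 with $\alpha=(dL/n)^{1/3}$, which we may assume is less than $1$. As before, $\Lambda=O(L/\alpha)$.

For each value of $Y$, apply (1) to the conditional law of $S$, with the indicator of a set attaining $\|P_{k+T}-P_0\|_{\rm TV}$ as the query. This gives $V^2\le2I(S;Y)/n$. Substituting into Lemma 3.3,
$$I(S;Y)\le\frac{2e^2\Lambda^2Td}{n}=O\Big(\frac{d^2L^2}{\alpha^4n}\Big)=O(\alpha^2n).$$
Inequality (3) and Lemma 3.1 finish the proof. ∎

The lower bound needs a hidden group, but no chain of secrets.

*Proof of Theorem 1.6, part 2.* By the trivial bound, we may assume $\psi\ge n^{-1/2}$. Take $\ell$ as in Section 4.1. Let $G$ be the least power of two that is at least $\max\{16/\psi,(n/\ell)^{1/3}\}$. Put $m=G^2$, $B=\ell m$ and $w=B/G$. Split $[B]$ into groups $W_1,\dots,W_G$ of size $w$, and identify $[B]\times\{\pm1\}$ with a subset of $\mathcal X$. All functions below are zero outside this subset.

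*The measure.* The adversary draws uniform $g^*\in[G]$ and $z'\in\{\pm1\}^B$. To sample from $\mu$, first form $z$ by redrawing the coordinates of $z'$ in $W_{g^*}$ uniformly. Then draw $n$ independent points from the uniform distribution $P_z$ on $\{(i,z_i):i\in[B]\}$.

Lemma 2.1 gives $\psi(\mu)\le1/G\le\psi$. For any query $q$, the value $q(P_z)$ is a constant plus $w$ independent terms, each with range at most $1/B$. We have $w/B^2=1/(\ell G^3)\le1/n$. Two applications of Hoeffding's lemma give
$$\mathbb E\,e^{\lambda(q(S)-q(\mu))}\le e^{\lambda^2/(4n)}.$$
So every query is subgaussian.

*The attack.* Ask $f_h(i,x)=h_ix$ for every $h$ in the set $H$ of Lemma 2.4, and compute $\hat z$ from the answers. Then ask the function $f$ given by $f(i,x)=(-1)^g\hat z_ix$ for $i\in W_g$. This uses at most $\mathrm{poly}(n)\sqrt k\le k$ queries.

The vector $z$ is uniform whatever $g^*$ is, and the attack uses neither $z'$ nor $g^*$. So $g^*$ remains uniform given $z$ and the entire interaction. Condition on these, and call an answer *accurate* if it is within $1/(64G)$ of its target.

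Let $z^\circ$ be $z$ with its coordinates in $W_{g^*}$ set to zero. Then $f_h(\mu)=\langle h,z^\circ\rangle/B$. If the answers to all the $f_h$ are accurate, Lemma 2.4 gives
$$\|\hat z-z\|_1/B\le\tfrac1{16}+\tfrac1G\le\tfrac18.$$
Thus, if $\|\hat z-z\|_1/B>\frac18$, some answer is inaccurate for every value of $g^*$.

Otherwise, put $A_g=\frac1w\sum_{i\in W_g}\hat z_iz_i$. Since $1-\hat z_iz_i=|\hat z_i-z_i|$, at most a quarter of the groups have $A_g<\frac12$. Now
$$f(\mu)=\frac1G\sum_g(-1)^gA_g-\frac{(-1)^{g^*}A_{g^*}}G.$$
Among the groups with $A_g\ge\frac12$, an even and an odd choice of $g^*$ give targets at least $1/G$ apart. The final answer can be accurate for only one of these parities. It is therefore accurate for at most three quarters of all values of $g^*$.

So with probability at least $1/4$, the error exceeds $1/(128G)=\Omega(\min\{\psi,(L/n)^{1/3}\})$. ∎

## References

Ball, K., Carlen, E. A., and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115.

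Bassily, R. and Freund, Y. (2016). Typical stability. arXiv:1604.03336.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015a). Preserving statistical validity in adaptive data analysis. *STOC*.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Feldman, V. and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.

Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D. P., Yu, H., and Zhou, S. (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

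Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Kontorovich, A., Sadigurschi, M., and Stemmer, U. (2022). Adaptive data analysis with correlated observations. arXiv:2201.08704.

Lyu, X. and Talwar, K. (2024). Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

Rapoport, E., Cohen, E., and Stemmer, U. (2025). Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.

Tardos, G. (2003). Optimal probabilistic fingerprint codes. *STOC*.

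## A Missing proofs

### A.1 Proof of Lemma 2.2

For $1<p\le2$, the uniform convexity inequality for $\ell_p$ (see Ball, Carlen and Lieb, 1994) states that
$$\tfrac12\big(\|u+v\|_p^2+\|u-v\|_p^2\big)\ge\|u\|_p^2+(p-1)\|v\|_p^2.$$
Hence the function $r\mapsto\|u+rv\|_p^2-(p-1)r^2\|v\|_p^2$ is convex. Comparing its value at $1$ with its tangent at $0$ gives
$$\|u+v\|_p^2\ge\|u\|_p^2+\langle\nabla\|u\|_p^2,v\rangle+(p-1)\|v\|_p^2.$$
Take $u=P_{t-1}-P_0$ and $v=P_t-P_{t-1}$. The middle term has mean zero, so summing over $t$ yields
$$(p-1)\sum_t\mathbb E\|P_t-P_{t-1}\|_p^2\le\mathbb E\|P_N-P_0\|_p^2.$$
For $p=1+1/d$, we have $\|v\|_p\le\|v\|_1\le e\|v\|_p$ on $\mathbb R^{\mathcal X}$. The lemma follows. ∎

### A.2 Proof of Lemma 2.3

By Bayes' rule, the conditional law of the index given the list is the same in both experiments. The likelihood ratio between the two laws of the list is the average $\bar R$ of $R$ over its items. The distance is therefore
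$$\tfrac12\mathbb E_{\nu_0^N}|\bar R-1|\le\tfrac12\sqrt{\operatorname{Var}_{\nu_0}(R)/N}\le\tfrac12\sqrt{\mathbb E_{\nu_0}[R^2]/N}.\qquad∎$$

### A.3 Proof of Lemma 2.4

Let $g\in\{\pm1\}^m$ have four-wise independent unbiased coordinates and support of size at most $(2m)^4$. For example, take a uniform polynomial of degree at most three over the field with $2m$ elements, and read one bit of its value at each of $m$ points.

For $u\in\mathbb R^m$, we have $\mathbb E\langle g,u\rangle^2=\|u\|_2^2$ and $\mathbb E\langle g,u\rangle^4\le3\|u\|_2^4$. By Hölder's inequality,
$$\mathbb E|\langle g,u\rangle|\ge\|u\|_2/\sqrt3\ge\|u\|_1/\sqrt{3m}.$$

Let $H$ consist of all concatenations $(\pm g,\dots,\pm g)$ of $\ell$ signed copies of one vector in this support. Split $v\in\mathbb R^B$ into pieces $v^1,\dots,v^\ell$ of length $m$. Then
$$\max_{h\in H}\langle h,v\rangle\ge\mathbb E\sum_{r=1}^{\ell}|\langle g,v^r\rangle|\ge\|v\|_1/\sqrt{3m}.$$

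Let $\hat z$ minimize $\max_h|a_h-\langle h,\hat z\rangle/B|$ over $[-1,1]^B$, with ties broken by least Euclidean norm. Then $|\langle h,\hat z-z\rangle|/B\le2\eta$ for every $h\in H$. Therefore $\|\hat z-z\|_1/B\le2\eta\sqrt{3m}\le4\eta\sqrt m$. ∎
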